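\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{The Minimax Sample Size of Binary Expansion Testing along Unknown Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary expansion randomized ensemble test detects dependence between random vectors in $\R^p$ and $\R^q$ through their one-dimensional projections. It is consistent against each fixed distribution for which some pair of projections is at total variation distance at least $\delta$ from independence at depth $d$. We determine how many observations are needed to detect all such distributions. For $p+q\ge3$ and error probabilities $\alpha$, the minimax sample size is $(2^d\sqrt{D}+D)/\delta^2$ up to universal constants, where $D=(p+q)d+\log(1/\alpha)$. One affine invariant randomization test attains this bound for all $d$ and $\delta$ simultaneously. It needs no knowledge of the marginal distributions and no smoothness or moment conditions. We also show that tests based on ranks along directions chosen independently of the data have trivial worst-case power at every sample size.
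\end{abstract}

\section{Introduction}

Tests of independence that avoid a parametric model go back at least to \citet{hoeffding}. For random vectors, the available methods include those of \citet{szekely,gretton,heller,zhu,gorsky}. Their minimax power has been studied under smoothness conditions by \citet{berrett,albert,kim}, and under separation in projection-averaged correlations by \citet{xu}. \citet{ramdas} gave dimension-dependent lower bounds for linear dependence, and \citet{tsur} studied mutual information maximized over projections.

Some restriction on the alternatives is unavoidable, since no test is uniformly consistent in total variation. The binary expansion testing framework of \citet{zhang} restricts the resolution: two variables are compared through the first $d$ binary digits of their probability integral transforms. \citet{lee} carried this idea to random vectors with the binary expansion randomized ensemble test (BERET), which averages a depth-$d$ statistic over random projections. Their main result, Theorem 5 of the arXiv version, concerns alternatives for which some pair of projections is at total variation distance at least $\delta$ from independence at depth $d$. It shows that the power against each such distribution tends to one as the sample size and the number of projections grow. Other multivariate binary expansion tests, which expand the coordinates, were developed by \citet{beauty} and \citet{yang}.

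The theorem of \citet{lee} leaves two questions. The first is whether power can be guaranteed over the whole class of alternatives. The second is how the required sample size depends on the dimensions, the depth and the separation. We answer both. For vectors in $\R^p$ and $\R^q$ with $p+q\ge3$, the smallest sample size at which both error probabilities can be kept at or below $\alpha$ is, up to universal constants,
\begin{equation}\label{eq:rate}
\frac{2^d\sqrt{(p+q)d+\log(1/\alpha)}+(p+q)d+\log(1/\alpha)}{\delta^2}.
\end{equation}
The bound is attained by a test that we call the binary expansion projection scan (BEPS), which uses neither $d$ nor $\delta$. A new test is necessary: with rank-based standardization, the worst-case power of BERET does not exceed its level. We know of no earlier sharp bound for this problem.

The closest sharp results concern one given contingency table. Testing uniformity on $4^d$ cells takes order $2^d/\delta^2$ observations \citep{paninski}, and the optimal dependence on the error probability is known for uniformity and for independence \citep{dgpp,dgkpp}. A union bound over these tests does not give \eqref{eq:rate}, for two reasons. Our cells are defined by unknown quantiles, and at the sample size \eqref{eq:rate} the error of an empirical quantile can be much larger than the width of a cell. Moreover, a net of directions fine enough to preserve a separation $\delta$ depends on the unknown marginals, and its entropy grows with $\log(1/\delta)$.

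Several ingredients come from earlier work. Our statistic for one table is a variant of that of \citet{chan}, and the reduction to a two-sample problem by splitting is standard \citep[see][]{kim}. The use of successively finer partitions to find a discrepancy on unknown intervals is due to \citet{dkn}, who treated one dimension and a known null distribution. The lower bound combines the random signs of \citet{paninski} with the hidden-direction method of \citet{dks}. We add a two-dimensional version of the multiscale argument for estimated quantiles, a calibration over all projections whose cost does not grow with the sample size, and a lower bound that couples the dimension with the depth.

Section \ref{sec:method} states the problem and presents the test with its guarantees. Section \ref{sec:lower} gives the matching lower bound, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

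\section{Proposed Method}\label{sec:method}

\subsection{The Binary Expansion Testing Framework}

We observe $n$ independent copies of $(\X,\Y)\in\R^p\times\R^q$ with distribution $P$. Let $Q$ be the product of the distributions of $\X$ and $\Y$, and let $S_p$ and $S_q$ be the unit spheres. Our only assumption is that $\bs^T\X$ and $\bt^T\Y$ have no atoms, for all $\bs\in S_p$ and $\bt\in S_q$. Then $U^{\bs}=F_{\bs^T\X}(\bs^T\X)$ and $V^{\bt}=F_{\bt^T\Y}(\bt^T\Y)$ are uniform on $[0,1]$. Write $U^{\bs}_d$ and $V^{\bt}_d$ for their binary expansions truncated after $d\ge1$ digits, and $\mathbf P_{0,d}$ for the uniform distribution on the $2^d\times2^d$ table. For $0<\delta\le1/2$, the problem is to test
\begin{align*}
H_0&:\ P=Q\qquad\text{against}\\
H_1(d,\delta)&:\ TV\big(\mathbf P_{(U_d^{\bs},V_d^{\bt})},\mathbf P_{0,d}\big)\ge\delta\ \text{ for some }\bs\in S_p,\ \bt\in S_q.
\end{align*}
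\citet{lee} display their null hypothesis as uniformity of all the depth-$d$ tables, and take it to be independence when they prove validity. We follow the latter reading.

Throughout, $r=p+q\ge3$, so that there is a direction to search for, and $0<\alpha\le1/4$. We put
\[
D_k=rk+\log(1/\alpha),\qquad k=1,2,\dots.
\]
The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Our first result shows that ranks along directions chosen in advance cannot give uniform power.

\begin{theorem}\label{thm:ranks}
Let $p\ge2$, and let $\mathbf S_1,\dots,\mathbf S_m\in S_p$ be fixed, or random and independent of the data. Suppose that a level $\alpha$ test of $H_0$ uses $\X_1,\dots,\X_n$ only through the ranks of $\mathbf S_j^T\X_1,\dots,\mathbf S_j^T\X_n$, $j=1,\dots,m$. Then for all $n,m,d$ and $\delta$, the infimum of its power over the Gaussian distributions in $H_1(d,\delta)$ is at most $\alpha$.
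\end{theorem}

BERET begins with a normal quantile transformation of each coordinate. When this is computed from the empirical distribution functions, the whole procedure, including its distance correlation step, uses the data only through the coordinatewise ranks. Theorem \ref{thm:ranks} then applies with the coordinate axes as directions, however many projections are drawn afterwards. The consistency of this procedure therefore holds for each alternative separately and is not uniform.

\subsection{A Statistic for One Pair of Projections}

For $n\ge10$, let $N$ be the largest power of two with $5N\le n$. We set aside $N-1$ observations $(\X^0_j,\Y^0_j)$ as a reference sample and define
\[
\widehat F_{\bs}(\bx)=\frac1N\#\{j:\bs^T\X_j^0<\bs^T\bx\},\qquad
\widehat G_{\bt}(\by)=\frac1N\#\{j:\bt^T\Y_j^0<\bt^T\by\}.
\]
Let $1\le a,b\le\log_2N$. The first $a$ binary digits of $\widehat F_{\bs}$, that is, the label $\lfloor2^a\widehat F_{\bs}\rfloor$, divide $\R^p$ into $2^a$ parallel \emph{slabs} of depth $a$. The first $b$ digits of $\widehat G_{\bt}$ divide $\R^q$ in the same way. The products of these slabs are the cells of the \emph{table} $(a,b,\bs,\bt)$. It has $J=2^{a+b}$ cells, and we write $\lambda=N/J$.

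The remaining data are used to compare $P$ with $Q$. Draw $\nu\sim\mathrm{Poisson}(N)$ and independent fair signs $\epsilon_1,\dots,\epsilon_\nu$. For each $i\le\nu$, take two new observations $(\X_i,\Y_i)$ and $(\X_i',\Y_i')$, and set
\[
\Z_i=(\X_i,\Y_i)\ \text{ if }\epsilon_i=1,\qquad \Z_i=(\X_i,\Y_i')\ \text{ if }\epsilon_i=-1.
\]
There are enough observations when $\nu\le2N$, and the test will stop otherwise. In the analysis we extend the sample to an infinite sequence, so that these variables are defined for all $\nu$. Each $\Z_i$ has distribution $\bar P=(P+Q)/2$, whose marginals are those of $P$.

For a cell $R$, let $n_R=\#\{i:\Z_i\in R\}$ and $w_R=\sum_{i:\Z_i\in R}\epsilon_i$. Define
\begin{equation}\label{eq:T}
T=\sum_R\frac{w_R^2-n_R}{n_R+\lambda},\qquad M=\#\{R:\max(n_R,\lambda)\ge2\}.
\end{equation}
By orthogonality of the Hadamard transform, $J\sum_Rw_R^2$ is the sum of all squared symmetry statistics of the signed sample. The denominator in \eqref{eq:T} limits the influence of crowded cells, which a search over directions can create even under $H_0$. The population counterpart of $T$ is
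\[
\Psi=\sum_R\frac{\mu_R^2}{1+\lambda+\lambda_R},\qquad
\mu_R=\frac N2\{P(R)-Q(R)\},\qquad \lambda_R=N\bar P(R).
\]
A star indicates that the signs have been replaced by new independent fair signs, with the reference sample, $\nu$ and the $\Z_i$ held fixed. We write $\Pr^*$ for probability over the new signs.

\begin{theorem}\label{thm:table}
Condition on the reference sample, and fix a table and $x>0$.
\begin{enumerate}[\rm(i)]
\item $\Pr^*\{T^*>C(\sqrt{Mx}+x)\}\le2e^{-x}$.
\item With probability at least $1-5e^{-x}$, both $T\ge c\Psi-C(\sqrt{Mx}+x)$ and $M\le2E(M)+x$.
\end{enumerate}
\end{theorem}

\subsection{Multivariate Independence Testing Procedure}

We standardize $T$ by the bound in Theorem \ref{thm:table}(i) and maximize over all tables:
\begin{equation}\label{eq:zeta}
\zeta=\max_{1\le a,b\le\log_2N}\ \max_{\bs\in S_p,\,\bt\in S_q}\
\frac{T(a,b,\bs,\bt)}{\sqrt{M(a,b,\bs,\bt)D_{a+b}}+D_{a+b}}.
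\end{equation}
The points can be assigned to cells in only finitely many ways, so the maximum is attained. The BEPS proceeds in four steps.

\begin{enumerate}
\item[\textit{Step 1}:] Set aside the reference sample and draw $\nu$. If $\nu>2N$, stop without rejecting.
\item[\textit{Step 2}:] Form $(\Z_i,\epsilon_i)$ for $i=1,\dots,\nu$.
\item[\textit{Step 3}:] Compute $\zeta$ and the $p$-value $\Pr^*(\zeta^*\ge\zeta)$.
\item[\textit{Step 4}:] Reject $H_0$ when this $p$-value is at most $\alpha$.
\end{enumerate}

The procedure contains no unspecified constants. It is unchanged by invertible affine maps of $\X$ and of $\Y$. The next theorem shows that it is valid, and that the term $r(a+b)$ in $D_{a+b}$ pays for the whole search at every sample size.

\begin{theorem}\label{thm:calibration}
There is a universal constant $C_0$ such that the following hold for all $n\ge10$.
\begin{enumerate}[\rm(i)]
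\item Under $H_0$, the BEPS rejects with probability at most $\alpha$.
\item Under every $P$, the event that $\nu\le2N$ and $\Pr^*(\zeta^*>C_0)>\alpha$ has probability at most $\alpha/4$.
\end{enumerate}
\end{theorem}

We now state the power guarantee.

\begin{theorem}\label{thm:power}
There is a universal constant $C$ such that, for every $d\ge1$ and $0<\delta\le1/2$ with
\[
n\ge C\,\frac{2^d\sqrt{D_d}+D_d}{\delta^2},
\]
the BEPS rejects with probability at least $1-\alpha$ under every distribution in $H_1(d,\delta)$.
\end{theorem}

For example, with $\alpha=1/n$ both error probabilities tend to zero uniformly over $H_0$ and $H_1(d,\delta)$. This remains true when $p$, $q$, $d$ and $1/\delta$ grow with $n$, provided that the displayed condition holds.

The proof does not show that the empirical table of depths $(d,d)$ carries the signal, because the dependence may cancel inside its displaced cells. It finds a suitable table of depths $(d+j,d+k)$. Refinement increases the number of cells by $2^{j+k}$, but the signal that was missed is confined to a set of $Q$-probability of order $2^{-j-k}$. This concentration makes up for the extra cells, and it is the reason for allowing $a\ne b$ in \eqref{eq:zeta}.

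\section{Minimax Optimality}\label{sec:lower}

Let $n^*(p,q,d,\delta,\alpha)$ be the smallest $n$ for which some test, possibly randomized, has level $\alpha$ under $H_0$ and power at least $1-\alpha$ throughout $H_1(d,\delta)$.

\begin{theorem}\label{thm:minimax}
There are universal constants $c,C>0$ such that, for all $p+q\ge3$, $d\ge1$, $0<\delta\le1/2$ and $0<\alpha\le1/4$,
\[
c\,\frac{2^d\sqrt{D_d}+D_d}{\delta^2}\le n^*(p,q,d,\delta,\alpha)\le C\,\frac{2^d\sqrt{D_d}+D_d}{\delta^2}.
\]
If $d\ge2$ or $\delta\le1/4$, the lower bound holds even when $\X$ and $\Y$ are known to be standard Gaussian vectors.
\end{theorem}

For fixed $\alpha$ there are two regimes. When $(p+q)d\le4^d$, the sample size has order $2^d\sqrt{(p+q)d}/\delta^2$. Not knowing the directions then costs a factor $\sqrt{(p+q)d}$ relative to testing one given table, and the factor $\sqrt d$ is present already for $p=2$ and $q=1$. When $(p+q)d\ge4^d$, the sample size has order $(p+q)d/\delta^2$, which is only linear in the depth.

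The lower bound allows the test to know $d$ and $\delta$, so adaptation to them costs at most a constant factor. By the last assertion, the same is true of adaptation to the marginal distributions when $d\ge2$ or $\delta\le1/4$.

\section{Conclusion}\label{sec:conclusion}

We have replaced pointwise consistency in the multivariate problem of \citet{lee} by a finite-sample guarantee that is uniform over the alternatives. The guarantee is optimal, up to universal constants, jointly in the two dimensions, the depth, the separation and the error probability. As in BERET, a rejection comes with a pair of directions and a table that can be inspected.

The result concerns sample size only. Enumerating the tables in \eqref{eq:zeta} involves $n^{O(p+q)}$ cases, we have not optimized the constants, and we make no claim about numerical performance. It remains open which sample sizes can be attained in time polynomial in the dimensions.

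\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}

We use four standard facts.

\begin{enumerate}
\item[(F1)] If $e_i$ are independent, centered and bounded by $2$, and $\mathbf B$ is symmetric with zero diagonal, then $|\mathbf e^T\mathbf B\mathbf e|\le C(\|\mathbf B\|_F\sqrt x+\|\mathbf B\|_{op}\,x)$ with probability at least $1-2e^{-x}$. This is the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin}.

\item[(F2)] For linear functions $l_1,\dots,l_k$ on a space of dimension at most $v$, the vector of indicators $I(l_i>0)$ takes at most $\{e(1+k/v)\}^v$ values. A fixed Boolean combination of at most eight half-spaces of $\R^r$ ranges over a class of VC dimension at most $Cr$. Both follow from the Sauer--Shelah lemma \citep[Theorem 8.3.16]{vershynin}.

\item[(F3)] Let a class of sets have VC dimension at most $v$, where $v\ge1$. For any probability measure and $0<\eta\le1$, it has a subclass of at most $(2/\eta)^{Cv}$ sets that approximates each member up to a symmetric difference of measure at most $\eta$. Also, with probability at least $1-e^{-x}$, the numbers of $k$ i.i.d.\ points falling in its members are all within $C\sqrt{k(v+x)}$ of their means \citep[Theorems 8.3.18, 8.3.23 and 2.9.1]{vershynin}.

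\item[(F4)] Let a finite set $\mathcal T\subset\R^k$ contain $0$, consist of vectors of norm at most $\varrho$, and have Euclidean covering numbers $\mathcal N(z)$. For independent fair signs $\boldsymbol\epsilon$, with probability at least $1-2e^{-x}$,
\[
\max_{\mathbf h\in\mathcal T}|\boldsymbol\epsilon^T\mathbf h|\le C\int_0^\varrho\sqrt{\log\mathcal N(z)}\,dz+C\varrho\sqrt x.
\]
This is Dudley's inequality \citep[Theorem 8.1.6]{vershynin}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:ranks}}

By Fubini's theorem there is $\mathbf v\in S_p$ such that, almost surely, $\mathbf S_j^T\mathbf v\ne0$ for all $j$. Choose a unit vector $\mathbf u$ orthogonal to $\mathbf v$. Let $\X=\xi\mathbf v+\eta\mathbf W$ with $\eta>0$, where $\xi$, $\mathbf W$ and $\Y$ are standard Gaussian in $\R$, $\R^p$ and $\R^q$, and $\xi$ is independent of $(\mathbf W,\Y)$.

Under the null, take $\mathbf W$ and $\Y$ independent. Under the alternative, take them jointly Gaussian, with correlation $\sin(\pi\delta)$ between $\mathbf u^T\mathbf W$ and the first coordinate $Y^{(1)}$ of $\Y$. Since $\mathbf u^T\X=\eta\mathbf u^T\mathbf W$, we have $E\{\sgn(\mathbf u^T\X)\sgn(Y^{(1)})\}=2\delta$. The total variation distance is therefore $\delta$ at depth one, and at least $\delta$ at every depth.

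As $\eta\to0$, with probability tending to one, the ranks of the $\mathbf S_j^T\X_i$ equal those of the $(\mathbf S_j^T\mathbf v)\xi_i$ for every $j$. The latter ranks, the directions and the $\Y_i$ have the same joint distribution under both hypotheses. Hence the difference between the two rejection probabilities tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:table}}

(i) We have $T=\boldsymbol\epsilon^T\mathbf B\boldsymbol\epsilon$, where $\mathbf B$ has one block $(\mathbf 1\mathbf 1^T-\bI)/(n_R+\lambda)$ for each occupied cell. A block vanishes if $n_R=1$, and its Frobenius norm is always at most one. Thus $\|\mathbf B\|_{op}\le1$ and $\|\mathbf B\|_F^2\le M$, and (F1) applies.

(ii) The counts $n_R$ are independent Poisson variables with means $\lambda_R$. Given $\nu$ and the cell of each point, the signs are independent, with mean $\rho_R=\mu_R/\lambda_R$ in cell $R$. Cells with $\lambda_R=0$ can be ignored. Let $e_i$ be the centered signs and put $\gamma_R=\rho_R^2n_R(n_R-1)/(n_R+\lambda)$. Then
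\[
T=\sum_R\gamma_R+\sum_R\frac{2(n_R-1)\rho_R}{n_R+\lambda}\sum_{i:\Z_i\in R}e_i+\mathbf e^T\mathbf B\mathbf e.
\]
The squared coefficients of the linear term sum to at most $4\sum_R\gamma_R$. By Hoeffding's inequality and (F1), with probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:conditional}
T\ge\sum_R\gamma_R-\Big(8x\sum_R\gamma_R\Big)^{1/2}-C(\sqrt{Mx}+x)\ge\frac12\sum_R\gamma_R-C(\sqrt{Mx}+x).
\end{equation}

Write $\Psi_R=\mu_R^2/(1+\lambda+\lambda_R)$. We claim that $E(e^{-\gamma_R})\le e^{-c\Psi_R}$. If $\lambda_R\le16$, then $\Pr(n_R\ge2)\ge c\lambda_R^2$. On this event $\gamma_R$ is at least $2\rho_R^2/(2+\lambda)$, a number in $[0,1]$. Hence $E(e^{-\gamma_R})\le1-c\mu_R^2/(2+\lambda)$, which gives the claim.

If $\lambda_R>16$, put $y=\Psi_R/16\le\lambda_R/16$. We have $\gamma_R\ge y$ whenever $n_R\ge\lambda_R/2$, and this event fails with probability at most $e^{-\lambda_R/8}$. Therefore
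\[
E(e^{-\gamma_R})\le e^{-y}\{1+e^{-\lambda_R/8}(e^y-1)\}\le e^{-y}(1+ye^{-\lambda_R/16})\le e^{-y/2}.
\]

By independence and Markov's inequality, $\sum_R\gamma_R\ge c\Psi-x$ with probability at least $1-e^{-x}$. Together with \eqref{eq:conditional}, this gives the bound on $T$. Finally, $M$ is a sum of independent indicators, so $E(e^M)\le e^{2E(M)}$ and $\Pr\{M>2E(M)+x\}\le e^{-x}$. \qed

\subsection{Proof of Theorem \ref{thm:calibration}}

(i) If $P=Q$, the signs are independent and fair given the reference sample, $\nu$ and the $\Z_i$. Thus $\zeta$ and $\zeta^*$ have the same conditional distribution, and the $p$-value is valid.

(ii) Condition on a value $1\le\nu\le2N$; the case $\nu=0$ is trivial. Fix $a,b$ and write $D=D_{a+b}$. We show that, outside an event of probability at most $3e^{-D}$,
\begin{equation}\label{eq:uniform}
{\Pr}^*\big\{T^*>C(\sqrt{MD}+D)\text{ for some }\bs,\bt\big\}\le4e^{-D}.
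\end{equation}
This is enough, because $\sum_{a,b\ge1}e^{-D_{a+b}}=\alpha(e^r-1)^{-2}\le\alpha/300$. Note that $r$, $r\log J$ and $r\log(D/r)$ are all at most $D$.

\medskip\noindent\textit{Case 1: $N\le DJ^{10}$.} We count the assignments of the $\Z_i$ to cells as $(\bs,\bt)$ varies.

Suppose first that $r\le J$. An assignment is determined by comparing the projections of the $\Z_i$ with those of the reference points. These comparisons involve at most $4N^2$ linear functions of $(\bs,\bt)$. Since $N\le(D/r)J^{11}$, (F2) bounds the logarithm of the number of assignments by $r\log\{e(1+4N^2)\}\le CD$.

Suppose next that $r>J$. The label of $\bx$ is at least $k$ exactly when $\bs^T\bx$ exceeds the $(kN2^{-a})$th smallest reference projection, and similarly for $\by$. Regard these $2^a+2^b-2\le J$ thresholds as free parameters. An assignment is then determined by at most $2NJ$ linear functions of at most $2r$ variables. By (F2), the logarithm of the number of assignments is at most $2r\log\{e(1+NJ/r)\}\le CD$.

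In both situations, \eqref{eq:uniform} follows from Theorem \ref{thm:table}(i) with $x=CD$ and a union bound.

\medskip\noindent\textit{Case 2: $N>DJ^{10}$.} Here $\lambda\ge2$, so $M=J$ for all directions. Put $\eta=J^{-5}$, so that $\sqrt{D/N}\le\eta$.

We first construct a net. Let $\X'$ be an independent copy of $\X$. Apply (F3), with accuracy $\eta^2$, to the half-spaces $\{\mathbf z:\bs^T\mathbf z>0\}$ and the distribution of $\X-\X'$. Since $U^{\bs}=\Pr\{\bs^T(\X-\X')>0\mid\X\}$, we obtain at most $J^{Cp}$ directions such that every $\bs$ has a representative $\bs'$ with $E|U^{\bs}-U^{\bs'}|\le\eta^2$. In particular,
\begin{equation}\label{eq:net}
\Pr(|U^{\bs}-U^{\bs'}|>\eta)\le\eta.
\end{equation}
Construct representatives $\bt'$ in the same way. There are at most $e^{CD}$ pairs $(\bs',\bt')$.

Let $\mathcal C$ be the class of differences $R\setminus R'$, where each of $R$ and $R'$ is a product of two slabs with arbitrary directions and thresholds. Its VC dimension is at most $Cr$. By (F3), outside an event of probability $3e^{-D}$, the following three statements hold. First, $|\widehat F_{\bs}(\bx)-F_{\bs^T\X}(\bs^T\bx)|\le C\eta$ for all $\bs$ and $\bx$. Second, the same is true of $\widehat G_{\bt}$. Third, every $B\in\mathcal C$ contains at most $2N\bar P(B)+CN\eta$ of the $\Z_i$. Fix data with these properties.

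The depth-$a$ labels of a new $\X$ along $\bs$ and $\bs'$ can differ only if $|U^{\bs}-U^{\bs'}|>\eta$ or if $U^{\bs}$ is within $C\eta$ of a multiple of $2^{-a}$. By \eqref{eq:net}, this has probability at most $C2^a\eta$. The same reasoning applies to $\Y$. Let $R$ and $R'$ be the cells with the same labels in the tables for $(\bs,\bt)$ and $(\bs',\bt')$. Then $\bar P(R\triangle R')\le CJ^{-4}$. Hence each of $R\setminus R'$ and $R'\setminus R$ contains at most $\varrho^2$ points, where $\varrho^2=CNJ^{-4}$. It follows that
\begin{equation}\label{eq:counts}
|n_R-n_{R'}|\le C\lambda J^{-3}.
\end{equation}

Apply (F4) to the indicator vectors of the members of $\mathcal C$ that contain at most $\varrho^2$ points. For $z\le\varrho$, (F3) gives $\log\mathcal N(z)\le Cr\log(2+4N/z^2)\le Cr\sqrt N/z$. With $\Pr^*$-probability at least $1-2e^{-D}$, all the signed counts of these sets are therefore bounded in absolute value by
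\[
C(r\varrho\sqrt N)^{1/2}+C\varrho\sqrt D\le C\sqrt{ND}/J.
\]
Consequently, for all $(\bs,\bt)$,
\begin{equation}\label{eq:signed}
\sum_R(w_R^*-w_{R'}^*)^2/\lambda\le CD.
\end{equation}
By Theorem \ref{thm:table}(i) and a union bound, with $\Pr^*$-probability at least $1-2e^{-D}$, we also have $T^*\le C(\sqrt{JD}+D)$ at every representative pair.

Assume both events. Write $T^*=\|\mathbf g\|^2-\beta$, where $g_R=w_R^*/\sqrt{n_R+\lambda}$ and $\beta=\sum_Rn_R/(n_R+\lambda)\le J$. Use primes for the representative table. Then $\|\mathbf g'\|^2\le C(J+D)$. From \eqref{eq:counts} and \eqref{eq:signed} we get $|\beta-\beta'|\le C$ and
\[
\|\mathbf g\|\le(1+CJ^{-3})\|\mathbf g'\|+C\sqrt D\le\|\mathbf g'\|+C\sqrt D.
\]
Squaring gives $T^*\le\|\mathbf g'\|^2-\beta'+C\sqrt{D(J+D)}\le C(\sqrt{JD}+D)$. This proves \eqref{eq:uniform}. \qed

\subsection{Proof of Theorem \ref{thm:power}}

Put $K=2^d$, and fix a pair $(\bs,\bt)$ at which the total variation distance is at least $\delta$. All slabs below are taken along these directions. The mass of a slab is its probability under the corresponding marginal of $P$. The proof uses two lemmas. The first controls these masses.

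\begin{lemma}\label{lem:mass}
There is a universal $C_1\ge1$ with the following property. Fix one margin, a depth $a\le\log_2N$ and $1\le x\le N/8$. With probability at least $1-2e^{-x}$, the slabs of depth $a$ can be divided into heavy and light ones so that
\begin{enumerate}[\rm(i)]
\item the heavy slabs have total mass at most $C_1x/N$;
\item the squared masses of the light slabs sum to at most $C_12^{-a}$;
\item any set of at most $K$ slabs has mass at most $C_1(K2^{-a}+\sqrt{K2^a}/N+x/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each mass is a sum of $\ell=N2^{-a}\ge1$ consecutive uniform spacings. The masses can thus be represented as $\Gamma_i/\sum_j\Gamma_j$, with $2^a$ independent $\mathrm{Gamma}(\ell,1)$ variables $\Gamma_i$. The denominator is at least $N/2$ except with probability $e^{-N/8}\le e^{-x}$.

Let $z_i=(\Gamma_i-2\ell)_+$. Since $E(e^{\Gamma_i/2})=2^\ell$, we have $\Pr(z_i>z)\le e^{-z/2}$. Put $\tau=2^a/x$ and $\phi_i=\min(z_i^2/\tau,z_i)$. The inequality $e^y\le1+ye^y$ gives
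\[
E(e^{\phi_i/4})\le1+E(z_i^2e^{z_i/4})/(4\tau)\le1+C/\tau.
\]
Hence $\sum_i\phi_i\le Cx$ with probability at least $1-e^{-x}$. On this event,
\[
\sum_{i:z_i\le\tau}z_i^2\le C2^a,\qquad \sum_{i:z_i>\tau}z_i\le Cx.
\]
Call slab $i$ heavy if $z_i>\max(\tau,\ell)$. A heavy slab has $\Gamma_i\le3z_i$, which gives (i). A light slab has $\Gamma_i\le3\ell+z_iI(z_i\le\tau)$, which gives (ii) because $\ell\ge1$. The same bound, the Cauchy--Schwarz inequality and (i) give (iii).
\end{proof}

The second lemma is deterministic. It locates a table that retains the signal.

\begin{lemma}\label{lem:scale}
There is a universal $\theta\in(0,1)$ with the following property. Let $j_*$ be the least integer with $2^{-4j_*/5}\le\theta\delta$, and suppose that $2^{d+j_*}\le N$. Suppose also that, in both margins and for $0\le j\le j_*$, any $K$ slabs of depth $d+j$ have total mass at most $3C_12^{-j}$. Then there are $j,k\ge0$ with $j+k\le j_*$, and a set $\mathcal I$ of at most $4K^2$ cells of the table $(d+j,d+k,\bs,\bt)$, such that, with $h=2^{j+k}$,
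\[
\sum_{R\in\mathcal I}Q(R)\le C/h,\qquad \sum_{R\in\mathcal I}|P(R)-Q(R)|\ge\theta\delta h^{-1/5}.
\]
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $\theta$. Let $u(\bx)$ and $v(\by)$ be the population labels of depth $d$. They are nondecreasing functions of $\bs^T\bx$ and $\bt^T\by$, each with $K$ values. There is a function $\sigma$ with values $\pm1$ such that $f=\sigma(u,v)$ satisfies $\int f\,d(P-Q)\ge2\delta$.

Let $u_j(\bx)$ be the minimum of $u$ over the slab of depth $d+j$ containing $\bx$. Let $B_j$ be the union of the slabs of that depth on which $u$ is not constant, and put $B_{-1}=\R^p$. By monotonicity, $B_j$ consists of fewer than $K$ slabs for $j\ge0$. The sets $B_j$ decrease, and $u_j=u$ outside $B_j$. For $0\le j\le j_*$, the set $B_{j-1}$ has mass at most $C2^{-j}$ and is a union of at most $2K$ slabs of depth $d+j$. Define $v_k$ and $B_k'$ in the same way for the other margin.

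Let $\mathcal I_{jk}$ be the set of cells of depths $(d+j,d+k)$ that make up $B_{j-1}\times B_{k-1}'$, and put $e_{jk}=\sum_{R\in\mathcal I_{jk}}|P(R)-Q(R)|$. There are at most $4K^2$ of these cells, and their total $Q$-probability is at most $C2^{-j-k}$.

Set $f_{jk}=\sigma(u_j,v_k)$, with $f_{jk}=0$ if an index is $-1$. The mixed difference
\[
f_{jk}-f_{j-1,k}-f_{j,k-1}+f_{j-1,k-1}
\]
is bounded by $4$, is constant on each cell of $\mathcal I_{jk}$, and vanishes outside these cells. The mixed differences for $0\le j,k\le j_*$ sum to $f_{j_*j_*}$. This function equals $f$ outside a set of probability at most $C2^{-j_*}\le C\theta\delta$ under both $P$ and $Q$. Hence
\begin{equation}\label{eq:telescope}
2\delta\le C\theta\delta+4\sum_{0\le j,k\le j_*}e_{jk}.
\end{equation}

Suppose that $e_{jk}<\theta\delta2^{-(j+k)/5}$ whenever $j+k\le j_*$. These terms sum to at most $C\theta\delta$. For a term with $j+k>j_*$, put $k'=j_*-j<k$. Since $B'_{k-1}\subset B'_{k'-1}$,
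\[
e_{jk}\le(P+Q)(B_{j-1}\times B'_{k'-1})\le e_{jk'}+C2^{-j_*}\le C\theta\delta2^{-j_*/5}.
\]
There are at most $j_*^2$ such terms, and $j_*^22^{-j_*/5}\le C$. Thus \eqref{eq:telescope} gives $2\delta\le C\theta\delta$, which is false for a small universal $\theta$.
\end{proof}

We now prove the theorem. Since $N>n/10$, we may assume that
\begin{equation}\label{eq:A}
N\delta^2\ge A(K\sqrt{D_d}+D_d),
\end{equation}
where $A\ge1$ is a large universal constant to be chosen. The constants $c$ and $C$ below do not depend on $A$.

\medskip\noindent\textit{Choice of the table.} Let $x_j=D_d+j+1$. We have $2^{j_*}\le2(\theta\delta)^{-5/4}$, so $2^{3j_*/2}\le C\delta^{-2}$. For large $A$, \eqref{eq:A} gives
\[
K2^{3j/2}\le N,\qquad 2^jx_j\le N/8\qquad(0\le j\le j_*).
\]
Apply Lemma \ref{lem:mass} in both margins with $a=d+j$ and $x=x_j$, for all these $j$. The total failure probability is at most $4\sum_{j\ge0}e^{-x_j}\le\alpha/4$. Condition on a reference sample for which all the conclusions hold. By part (iii) and the last display, the assumptions of Lemma \ref{lem:scale} are satisfied. Take the resulting $j$, $k$, $h$ and $\mathcal I$. They depend only on $P$ and the reference sample.

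For this table $J=K^2h$ and $K^2\lambda=N/h$. Write
\[
\lambda_0=\min(1,\lambda),\qquad J_0=J\lambda_0^2,\qquad D=D_{2d+j+k}.
\]
Then $\max(x_j,x_k)\le D\le(2+j+k)D_d\le Ch^{1/5}D_d$.

\medskip\noindent\textit{The size of the signal.} Let $z=\sum_{R\in\mathcal I}|\mu_R|$, so that $z\ge z_0=N\theta\delta h^{-1/5}/2$. The minimality of $j_*$ gives $\theta\delta\le2h^{-4/5}$, and hence $z_0\le N/h$. Since $\lambda_R=NQ(R)+\mu_R$, the Cauchy--Schwarz inequality yields
\[
\Psi\ge\frac{z^2}{4K^2(1+\lambda)+CN/h+z}\ge\frac{z_0^2}{CN/(h\lambda_0)}\ge cN\delta^2h^{3/5}\lambda_0.
\]
The middle step uses that the first fraction increases in $z$.

We have $\sqrt{J_0D}\le C\lambda_0Kh^{3/5}\sqrt{D_d}$. Also $N\delta^2\lambda_0\ge cAD_d$. This is immediate from \eqref{eq:A} if $\lambda\ge1$. If $\lambda<1$, it follows from $h\delta^2\le C$ and
\[
N\delta^2\lambda=\frac{(N\delta^2)^2}{K^2h\delta^2}\ge\frac{A^2D_d}{h\delta^2}.
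\]
Combining these bounds with \eqref{eq:A}, we obtain
\begin{equation}\label{eq:signal}
\Psi\ge cA(\sqrt{J_0D}+D).
\end{equation}

\medskip\noindent\textit{The size of $M$.} We claim that
\begin{equation}\label{eq:M}
E(M)\le C(J_0+D+\Psi).
\end{equation}
If $\lambda\ge2$, then $M=J=J_0$. If $\lambda<2$, then $E(M)\le\sum_R\min(1,\lambda_R^2)$, and we divide the cells into three groups.

Cells with a heavy slab as a factor contribute at most the sum of their $\lambda_R$. By Lemma \ref{lem:mass}(i), this is at most $C_1(x_j+x_k)\le CD$. Among the other cells, those with $|\mu_R|\le NQ(R)$ have $\lambda_R\le2NQ(R)$. Since $Q$ is a product measure, Lemma \ref{lem:mass}(ii) bounds their contribution by $CN^2/J\le CJ_0$. Each remaining cell has $\lambda_R\le2|\mu_R|$, and so
\[
\min(1,\lambda_R^2)\le\frac{4\lambda_R^2}{3+\lambda_R}\le\frac{16\mu_R^2}{1+\lambda+\lambda_R}.
\]
These cells contribute at most $16\Psi$. This proves \eqref{eq:M}.

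\medskip\noindent\textit{Rejection.} Apply Theorem \ref{thm:table}(ii) with $x=D$. Its failure probability is at most $5e^{-D}\le\alpha/4$. When its conclusion holds, \eqref{eq:signal} and \eqref{eq:M} give
\[
\sqrt{MD}+D\le C(\sqrt{J_0D}+D+\sqrt{\Psi D})\le C\Psi/\sqrt A.
\]
Therefore $\zeta\ge c\sqrt A-C$, which exceeds $C_0$ for large $A$. Also $\Pr(\nu>2N)\le e^{-N/3}\le\alpha/4$. After excluding the event in Theorem \ref{thm:calibration}(ii) as well, we have $\Pr^*(\zeta^*\ge\zeta)\le\alpha$, and the test rejects. The four excluded events have total probability at most $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound follows from Theorems \ref{thm:calibration}(i) and \ref{thm:power}. For the lower bound, assume by symmetry that $p\ge q$. Then $p\ge2$ and $p-1\ge r/4$. Write $L=\log(1/\alpha)$, and suppose that a test based on $n$ observations has both error probabilities at most $\alpha$.

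Let $P_0$ be the standard Gaussian distribution on $\R^{p+q}$, with inner product $\langle\cdot,\cdot\rangle$ on $L^2(P_0)$. Consider a prior on alternatives with densities $1+\kappa f$ with respect to $P_0$, where $0<\kappa\le1$, $|f|=1$ almost everywhere, and $E_0(f\mid\X)=E_0(f\mid\Y)=0$. These alternatives have standard Gaussian marginals. If $\Lambda$ is the likelihood ratio of the mixture, the Cauchy--Schwarz inequality gives $(1-\alpha)^2\le\alpha E_0(\Lambda^2)$. Moreover $E_0(\Lambda^2)=E\{(1+\kappa^2\langle f,f'\rangle)^n\}$ for independent draws $f$ and $f'$. With $\tau=n\kappa^2$, it follows that
\begin{equation}\label{eq:second}
E\exp(\tau\langle f,f'\rangle)\ge\frac9{16\alpha}>\max(2,e^{L/2}).
\end{equation}
The single function $f=\sgn(x^{(1)})\sgn(y^{(1)})$ with $\kappa=2\delta$ gives a member of $H_1(d,\delta)$ for every $d$. Hence
\begin{equation}\label{eq:L}
n\delta^2\ge L/8.
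\end{equation}

For independent uniform $\bs,\bs'\in S_p$, put $\rho=\bs^T\bs'$ and $\omega=-\log(1-\rho^2)$. Since $\rho^2$ has the $\mathrm{Beta}(1/2,(p-1)/2)$ distribution,
\begin{equation}\label{eq:beta}
E\exp\{(p-1)\omega/4\}=\frac{B(1/2,(p-1)/4)}{B(1/2,(p-1)/2)}\le2.
\end{equation}
The inequality holds because $zB(1/2,z)=\sqrt\pi\,\Gamma(z+1)/\Gamma(z+1/2)$ increases in $z$.

\medskip\noindent\textit{Case 1: $d\ge2$.} Put $k=2^{d-2}$ and $\kappa=2\delta$. Join each of the $4k$ quantile intervals of the standard normal distribution with its reflection. This produces symmetric sets $E_1,\dots,E_{2k}$ of equal probability. Let $\psi_i=I_{E_{2i-1}}-I_{E_{2i}}$. The functions $\sqrt k\psi_1,\dots,\sqrt k\psi_k$ are even, centered and orthonormal. For $\bs\in S_p$ and a $k\times k$ matrix $\boldsymbol\sigma$ of signs, define
\[
f(\bx,\by)=\sum_{i,j=1}^k\sigma_{ij}\psi_i(\bs^T\bx)\psi_j(y^{(1)}).
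\]
The depth-$d$ table of $(\bs^T\X,Y^{(1)})$ is then at total variation distance exactly $\delta$ from uniformity. For two such functions,
\[
\langle f,f'\rangle=k^{-2}\tr(\boldsymbol\sigma^T\bR\boldsymbol\sigma'),\qquad
R_{ii'}=kE_0\{\psi_i(\bs^T\X)\psi_{i'}(\bs'^T\X)\}.
\]

Let $\mathbf v_l\in\R^k$ collect the coefficients of the functions $\sqrt k\psi_i$ on the normalized Hermite polynomial of degree $2l$. Mehler's formula gives $\bR=\sum_{l\ge1}\rho^{2l}\mathbf v_l\mathbf v_l^T$. Parseval's identity gives $\sum_{l\ge1}\mathbf v_l\mathbf v_l^T=\bI$, and Bessel's inequality gives $\|\mathbf v_l\|\le1$. Thus the eigenvalues of $\bR$ lie in $[0,1]$, and
\begin{equation}\label{eq:trace}
\|\bR\|_F^2\le\tr\bR\le\min\Big(k,\frac{\rho^2}{1-\rho^2}\Big)=\min(k,e^\omega-1)\le\frac{k\omega}{\log(1+k)}.
\end{equation}
The last step uses convexity of $e^\omega-1$ on $[0,\log(1+k)]$. Put $G=(p-1)\log(1+k)/4$. Since $1+k\ge2^{d/2}$, we have $G\ge crd$. We apply \eqref{eq:second} to three priors.

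First, fix $\bs$ and take independent fair signs. Then $\bR=\bI$, and the left side of \eqref{eq:second} is $\cosh(\tau/k^2)^{k^2}\le\exp\{\tau^2/(2k^2)\}$. Hence $\tau\ge k\sqrt L$.

Second, take $\bs$ uniform and let $\boldsymbol\sigma$ be a fixed Hadamard matrix, which exists because $k$ is a power of two. Then $\langle f,f'\rangle=\tr\bR/k\le\omega/\log(1+k)$. By \eqref{eq:second} and \eqref{eq:beta}, $\tau>G$.

Third, take $\bs$ uniform and independent fair signs. Suppose that $\vartheta=\tau/k^2\le1/2$, and condition on the directions. By $\cosh z\le e^{z^2/2}$, the exponential moment can only increase when first $\boldsymbol\sigma$ and then $\boldsymbol\sigma'$ is replaced by a matrix of independent standard Gaussian variables. Gaussian integration and \eqref{eq:trace} therefore give
\[
E\{\exp(\tau\langle f,f'\rangle)\mid\bs,\bs'\}\le\det(\bI-\vartheta^2\bR^2)^{-k/2}
\le\exp(k\vartheta^2\|\bR\|_F^2)\le\exp\Big\{\frac{\tau^2\omega}{k^2\log(1+k)}\Big\}.
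\]
By \eqref{eq:second} and \eqref{eq:beta}, $\tau^2>k^2G$. If instead $\tau>k^2/2$, then $\tau>G$ implies $\tau^2>k^2G/2$.

Together with \eqref{eq:L}, these bounds give $\tau\ge c(k\sqrt{G+L}+G+L)$, as required.

\medskip\noindent\textit{Case 2: $d=1$ and $\delta\le1/4$.} In view of \eqref{eq:L}, it suffices to show that $n\delta^2\ge cp$. Let $\psi(z)=\sgn(z)$ for $|z|\le\sqrt{2\log2}$, and $\psi(z)=-\sgn(z)$ otherwise. For a standard normal $\xi$,
\[
E\{\psi(\xi)\}=E\{\xi\psi(\xi)\}=0,\qquad E\{\psi(\xi)\sgn(\xi)\}=2\Pr(|\xi|\le\sqrt{2\log2})-1>1/2.
\]
Take $f=\psi(\bs^T\bx)\sgn(y^{(1)})$ with $\bs$ uniform, and $\kappa=4\delta$. The total variation distance at depth one is $\kappa E\{\psi(\xi)\sgn(\xi)\}/2\ge\delta$. Mehler's formula gives $\langle f,f'\rangle\le\rho^2\le\omega$. By \eqref{eq:second} and \eqref{eq:beta}, $16n\delta^2>(p-1)/4$.

\medskip\noindent\textit{Case 3: $d=1$ and $\delta>1/4$.} It now suffices to show that $n\ge p$. Suppose that $n\le p-1$. Let $\mathbf W\in\R^{p-1}$ and $\Y$ be independent standard Gaussian vectors. For $\mathbf g\in\R^{p-1}$ and $\eta>0$, set $\X=(\mathbf W,\mathbf g^T\mathbf W+\eta\xi)$. If $\xi$ is an independent standard normal variable, then $H_0$ holds. If $\xi=Y^{(1)}$, then a projection of $\X$ is a positive multiple of $Y^{(1)}$, so $H_1(1,1/2)$ holds.

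Give $\mathbf g$ the standard Gaussian prior in both cases. Conditionally on all $(\mathbf W_i,\Y_i,\xi_i)$, the last coordinates of the $\X_i$ form a Gaussian vector with mean $(\eta\xi_i)_{i\le n}$ and covariance $(\mathbf W_i^T\mathbf W_j)_{i,j\le n}$. This matrix is almost surely nonsingular. By dominated convergence, as $\eta\to0$ the two mixture distributions of the data converge in total variation to the same limit. This contradicts the fact that their rejection probabilities differ by at least $1-2\alpha\ge1/2$. \qed

\begin{thebibliography}{99}\small

\bibitem[Albert et~al.(2022)]{albert}
Albert, M., B. Laurent, A. Marrel, and A. Meynaoui (2022). Adaptive test of independence based on HSIC measures. \emph{Annals of Statistics} 50, 858--879.

\bibitem[Berrett et~al.(2021)]{berrett}
Berrett, T. B., I. Kontoyiannis, and R. J. Samworth (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Annals of Statistics} 49, 2457--2490.

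\bibitem[Chan et~al.(2014)]{chan}
Chan, S.-O., I. Diakonikolas, G. Valiant, and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. In \emph{Proceedings of SODA}.

\bibitem[Diakonikolas et~al.(2021)]{dgkpp}
Diakonikolas, I., T. Gouleakis, D. M. Kane, J. Peebles, and E. Price (2021). Optimal testing of discrete distributions with high probability. In \emph{Proceedings of STOC}. arXiv:2009.06540.

\bibitem[Diakonikolas et~al.(2018)]{dgpp}
Diakonikolas, I., T. Gouleakis, J. Peebles, and E. Price (2018). Sample-optimal identity testing with high probability. In \emph{Proceedings of ICALP}.

\bibitem[Diakonikolas et~al.(2015)]{dkn}
Diakonikolas, I., D. M. Kane, and V. Nikishkin (2015). Testing identity of structured distributions. In \emph{Proceedings of SODA}. arXiv:1410.2266.

\bibitem[Diakonikolas et~al.(2017)]{dks}
Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proceedings of FOCS}. arXiv:1611.03473.

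\bibitem[Gorsky and Ma(2022)]{gorsky}
Gorsky, S. and L. Ma (2022). Multi-scale Fisher's independence test for multivariate dependence. \emph{Biometrika} 109, 569--587.

\bibitem[Gretton et~al.(2008)]{gretton}
Gretton, A., K. Fukumizu, C. H. Teo, L. Song, B. Sch\"olkopf, and A. J. Smola (2008). A kernel statistical test of independence. In \emph{Advances in Neural Information Processing Systems} 20.

\bibitem[Heller et~al.(2013)]{heller}
Heller, R., Y. Heller, and M. Gorfine (2013). A consistent multivariate test of association based on ranks of distances. \emph{Biometrika} 100, 503--510.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948). A non-parametric test of independence. \emph{Annals of Mathematical Statistics} 19, 546--557.

\bibitem[Kim et~al.(2022)]{kim}
Kim, I., S. Balakrishnan, and L. Wasserman (2022). Minimax optimality of permutation tests. \emph{Annals of Statistics} 50, 225--251.

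\bibitem[Lee et~al.(2023)]{lee}
Lee, D., K. Zhang, and M. R. Kosorok (2023). The binary expansion randomized ensemble test. \emph{Statistica Sinica} 33, 2381--2403. arXiv:1912.03662.

\bibitem[Paninski(2008)]{paninski}
Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory} 54, 4750--4755.

\bibitem[Ramdas et~al.(2016)]{ramdas}
Ramdas, A., D. Isenberg, A. Singh, and L. Wasserman (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

\bibitem[Sz\'ekely et~al.(2007)]{szekely}
Sz\'ekely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35, 2769--2794.

\bibitem[Tsur et~al.(2023)]{tsur}
Tsur, D., Z. Goldfeld, and K. Greenewald (2023). Max-sliced mutual information. arXiv:2309.16200.

\bibitem[Vershynin(2018)]{vershynin}
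Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Xu and Zhu(2022)]{xu}
Xu, K. and L. Zhu (2022). Power analysis of projection-pursuit independence tests. \emph{Statistica Sinica} 32, 417--433.

\bibitem[Yang et~al.(2026)]{yang}
Yang, Y., D. Zheng, S. Jain, K. Zhang, and P.-S. Zhong (2026). Adaptive multiscale binary expansion tests for independence. In \emph{International Conference on Machine Learning}.

\bibitem[Zhang(2019)]{zhang}
Zhang, K. (2019). BET on independence. \emph{Journal of the American Statistical Association} 114, 1620--1637.

\bibitem[Zhang et~al.(2021)]{beauty}
Zhang, K., W. Zhang, Z. Zhao, and W. Zhou (2021). BEAUTY powered BEAST. arXiv:2103.00674.

\bibitem[Zhu et~al.(2017)]{zhu}
Zhu, L., K. Xu, R. Li, and W. Zhong (2017). Projection correlation between two random vectors. \emph{Biometrika} 104, 829--843.

\end{thebibliography}

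\end{document}
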